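# The Least Budget for Safely Steering an Exogenous System Through Agents with Unknown, Time-Varying Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large population of learning agents drives an exogenous system (ES), and the agents' costs may depend on the state of both. A policy maker who observes this state must bring it to a chosen equilibrium, never leaving a safe set and never spending above a fixed rate. The learning rule is unknown and may vary in time, but is uniformly positively correlated and Nash stationary. We assume that the ES has a strict Lyapunov function when the population is at rest, and we require tolerance to small disturbances of the ES. We determine the infimum of the budgets with which some causal mechanism succeeds. It is the threshold for the existence of a rule-independent Lyapunov certificate, and each certificate yields a mechanism. When the affordable safe equilibria form a connected set for every budget, this number is also the threshold of a convex feasibility problem and of a finite improvement property. In that case, knowing the rule in advance would not lower it. We obtain a formula for a class of two-strategy games with environmental feedback, and we characterize the trade-off between budget and infection peak in an epidemic model.

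## I. Introduction

Epidemics and shared resources respond to the aggregate behavior of people who keep revising their choices. A policy maker can influence these choices with rewards, but rarely knows how the revisions are made. A useful design should therefore work for a whole class of learning rules, and its guarantees should cover the transient.

Certório, Martins, La and Arcak [1] gave such a design for an *exogenous system* (ES) that has a Lyapunov function whenever the population is at rest. Their mechanism reimburses the intrinsic costs of all strategies and adds a steering term. Bounds on the state and on the instantaneous expenditure then follow from a Lyapunov function. These bounds describe one family of mechanisms. If they exceed the hospital capacity or the available funds, one cannot tell whether a better mechanism exists.

We ask when *any* mechanism can meet a prescribed safe set and a prescribed instantaneous budget. Under such a budget the intrinsic costs cannot always be reimbursed, and some revisions cannot be prevented. These turn out to be the moves toward a mixed strategy that saves more than the budget. We show that these moves, together with the set of equilibria that the policy maker can afford, decide the question.

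### A. Contributions

Throughout, the ES has a strict Lyapunov function on the safe set for each fixed population state. Mechanisms observe the full state and must tolerate small disturbances of the ES. Learning rules may vary in time and depend on the ES state. They are uniformly positively correlated and Nash stationary, and need not be $\delta$-passive.

1. Theorem 1 gives a Lyapunov condition that is necessary and sufficient, up to an arbitrarily small change of the budget. Necessity holds over all causal mechanisms, including those that try to identify the rule.
2. Suppose that the affordable safe equilibria are connected for every budget. Theorem 2 then reduces the condition to a convex feasibility problem and to a test on improvement paths. It also shows that a policy maker who is told the rule needs the same worst-case budget. If the costs are moreover constant, as in [1], time-invariant rules alone give the same threshold (Proposition 1).
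3. In §VI we compute the threshold for two-strategy games with negative environmental feedback. For the epidemic example of [1], we characterize the least infection peak that each budget can guarantee.

We make no claim about a budget exactly equal to the threshold.

## II. Related Works

Incentive design by $\delta$-passivity began with epidemic population games [2] and was extended to general ESs in [1]. Park et al. [3] allow infection-dependent costs and perturbed best responses. For their mechanism, they bound both the infection peak and the instantaneous cost. These studies give sufficient conditions and impose the budget only in the limit. Local hypotheses on the ES, revisions that depend on its state, and partially designable payoffs are listed as future work in [1]. Our model allows the first two, and a hard budget is one form of the third.

Positive correlation makes a potential monotone along trajectories [4], and Sandholm used prices to shape such potentials [5]. Counterclockwise dissipativity carries the argument over to dynamic payoffs [6]. Jeng and Martins [7] recently derived rule-independent Lyapunov functions from it. Our sufficiency proof rests on the same principle. We add the budget, the safe set and the converse.

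The cost of implementing an outcome has been studied for rational players [8] and for no-regret learners [9]. Incentives have been optimized for given evolutionary dynamics with environmental feedback [10], and under a budget in an epidemic mean field game [11].

Several ideas in the proofs are borrowed. Monderer and Shapley [12] related finite improvement paths to ordinal potentials in finite games. Smoothing a function that is monotone along perturbed trajectories is standard in converse Lyapunov theory [13]. Bernard and Suhr [14] give a general converse theory for cone fields. Those theorems concern one differential inclusion, whereas here two parties move, so we prove what we need directly. The alternative between a winning strategy and a trap follows the pattern of [15]. We also use sequential composition of feedbacks [16] and a gain of funnel type [17].

## III. Population Games and Learning Rules

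The population state $x$ lies in the simplex $\mathbb X\subset\mathbb R^n$, with vertices $e_1,\dots,e_n$. The ES state is $y\in\mathbb R^m$. We write $s=(y,x)$ and $|s|=\max\{|y|,|x|\}$, with Euclidean norms on the factors. Topological notions are relative to $\mathbb R^m\times\mathbb X$. The gradient $\nabla_x$ is taken along the simplex, so its entries sum to zero.

Fix an open *safe set* $\mathbb O\subset\mathbb R^m\times\mathbb X$. On it, the model is

$$\dot y=f(s)+d(t,s),\qquad \dot x=V(t,y,x,p),\qquad p=r-c(s), \tag{1}$$

where $V_i=\sum_j(x_j\tau_{ji}-x_i\tau_{ij})$. The field $f$ and the intrinsic cost $c$ are known and locally Lipschitz. The policy maker chooses the reward $r$. The disturbance $d$ is measurable in $t$ and continuous in $s$. Let $\mathscr M(p)=\arg\max_{z\in\mathbb X}p^\top z$.

**Definition 1.** A learning rule $\tau(t,y,x,p)\in\mathbb R_{\ge0}^{n\times n}$ is *admissible* if the following hold.

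- It is measurable in $t$, continuous in $(y,x,p)$, and bounded on sets where $p$ is bounded.
- $V=0$ whenever $x\in\mathscr M(p)$.
- $p^\top V\ge\rho(x,p)$ for some continuous $\rho\ge0$ that is positive whenever $x\notin\mathscr M(p)$.

These are uniform versions of positive correlation (PC) and Nash stationarity (NS). Every continuous time-invariant rule $\tau(x,p)$ with PC and NS is admissible. The policy maker knows neither $\rho$ nor any bound on $\tau$.

**Assumption 1.** There is a continuous map $y^*:\mathbb X\to\mathbb R^m$ such that $f$ vanishes on
$$\mathbb E:=\{(y^*(x),x):x\in\mathbb X\}\cap\mathbb O.$$
There is also a $C^1$ function $\mathcal U:\mathbb O\to\mathbb R_{\ge0}$ that vanishes exactly on $\mathbb E$ and satisfies $\nabla_y\mathcal U^\top f<0$ off $\mathbb E$.

This is a strict form of the Lyapunov hypothesis of [1], imposed only on the safe set. It is in force throughout. For $s=(y,x)$ we write $s^e=(y^*(x),x)$.

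**Definition 2.** For $b>0$, the set of *$b$-improvements* at $s$ is
$$Z_b(s):=\{z\in\mathbb X:(x-z)^\top c(s)\ge b\}.$$
It is empty exactly when $g(s):=x^\top c(s)-\min_ic_i(s)$ is less than $b$. The set of *affordable equilibria* is $\mathbb A_b:=\{s\in\mathbb E:g(s)<b\}$.

The number $g(s)$ is the least expenditure $x^\top r$, with $r\ge0$, that makes $x$ a best response. The set $\mathbb A_b$ is homeomorphic to an open subset of $\mathbb X$, so its connected components are open in $\mathbb E$.

**Definition 3.** A *$(b,\epsilon)$-path* is a continuous, piecewise $C^1$ curve in $\mathbb O$ with
$$|\dot y-f(s)|\le\epsilon,\qquad \dot x=\lambda(z-x).$$
Here $\lambda\ge0$ and $z\in\mathbb X$ are piecewise constant, $\lambda$ is bounded, and $z\in Z_b(s)$ whenever $\lambda>0$. The *activity* of the path is $\int\min\{1,\lambda\}\,dt$.

**Example 1.** Fix $\sigma>0$ and let $\psi(u)=\min\{1,[u]_+/\sigma\}$. For $\lambda\ge0$, $z\in\mathbb X$ and $\eta>0$, define
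$$\tau^{\lambda,z,\eta}_{ij}(x,p)=\lambda z_j\,\psi\big(p^\top(z-x)\big)+\eta\,\psi(p_j-x^\top p).$$
Agents adopt the mixed strategy $z$ when it beats the average payoff, and they also adopt each above-average strategy at a small rate. This is an excess payoff rule [18], with
$$V=\lambda\psi\big(p^\top(z-x)\big)(z-x)+\eta\sum_j\psi(p_j-x^\top p)(e_j-x).$$
It is PC and NS. It is also $\delta$-passive, with the usual storage function [19]
$$\mathcal S=\lambda\Psi\big(p^\top(z-x)\big)+\eta\sum_j\Psi(p_j-x^\top p),\qquad \Psi(u)=\int_0^u\psi .$$
Indeed, $\nabla_p\mathcal S=V$ and $\nabla_x\mathcal S^\top V=-(\sum_j\tau_{1j})\,p^\top V$. Switching in time among finitely many of these rules gives an admissible rule.

If $r\ge0$, $x^\top r\le b_0$ and $z\in Z_{b_0+\sigma}(s)$, then $p^\top(z-x)\ge\sigma$. Hence
$$|V-\lambda(z-x)|\le2n\eta \tag{2}$$
for every reward within the budget $b_0$.

The next lemma goes in the other direction. If a linear function decreases along all $b$-improvements, then a slightly larger budget can make the payoff oppose it, up to an arbitrarily small error. For $q\in\mathbb R^n$, write $\langle q\rangle:=q-(\min_iq_i)\mathbf 1$.

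**Lemma 1.** *Let $b'>b>0$ and $\theta>0$. Suppose that $\xi^\top(z-x)\le-\theta|\xi|$ for all $z\in Z_b(s)$. Set*
$$\gamma_i=x^\top c-c_i,\qquad u_i=\xi_i-x^\top\xi+\theta|\xi|,\qquad \nu=\max_i\frac{[u_i]_+}{b'-\min\{\gamma_i,b\}}.$$
*Then $\nu\ge\theta|\xi|/b'$. For every $\kappa>0$, the reward*
$$r=\Big\langle\frac{\nu c-\xi}{\nu+\kappa}\Big\rangle \tag{3}$$
*satisfies $x^\top r\le b'$ and $0\le r_i\le2(|c|+b'/\theta)$. Moreover, for every $V$ with $\mathbf 1^\top V=0$,*
$$\xi^\top V=-(\nu+\kappa)\,p^\top V-\kappa\,c^\top V. \tag{4}$$

*Proof.* The hypothesis says that $z^\top u\le0$ whenever $z\in\mathbb X$ and $z^\top\gamma\ge b$. We claim that
$$u_i\le\nu(b'-\gamma_i)\quad\text{for all }i. \tag{5}$$
If $\gamma_i<b$, this follows from the definition of $\nu$. If $\gamma_i\ge b$, then $u_i\le0$, so only the case $\gamma_i>b'$ and $\nu>0$ remains.

In that case, let $j$ attain the maximum that defines $\nu$. Then $u_j>0$, so $\gamma_j<b$ and $u_j=\nu(b'-\gamma_j)$. Choose $t\in(0,1)$ with $t\gamma_i+(1-t)\gamma_j=b'$. The hypothesis gives $tu_i\le-(1-t)u_j=t\nu(b'-\gamma_i)$, which proves (5).

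Averaging (5) with weights $x_i$ gives $\theta|\xi|\le\nu b'$. Hence $q=(\nu c-\xi)/(\nu+\kappa)$ satisfies $|q|\le|c|+b'/\theta$. Also, $x^\top q-q_i\le(\nu\gamma_i+u_i)/(\nu+\kappa)\le b'$ for all $i$. Finally, $p$ differs from $-(\xi+\kappa c)/(\nu+\kappa)$ by a multiple of $\mathbf 1$, which gives (4). ∎

## IV. Main Result

Fix a target $s^*\in\mathbb E$ and a nonempty compact set $\mathbb K\subset\mathbb O$ of initial states. A *mechanism* is any map that computes $r(t)$ from $t$ and the history $s|_{[0,t]}$. This includes dynamic payoff mechanisms of every order. Solutions are understood in the sense of Carathéodory.

**Definition 4.** A mechanism *succeeds from $\mathbb K$ with budget $b$* if there is a compact $\mathbb D\subset\mathbb O$, and for each neighborhood $\mathbb T$ of $s^*$ there is $\epsilon>0$, with the following property. Take any admissible rule, any disturbance with $|d|\le\epsilon$, and any $s(0)\in\mathbb K$. Then every closed-loop solution on an interval $[0,T]$, $T\ge0$, extends to $[0,\infty)$, and every solution on $[0,\infty)$ satisfies:

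- **(S1)** $r(t)\ge0$ and $x(t)^\top r(t)\le b$ for all $t$;
- **(S2)** $s(t)\in\mathbb D$ for all $t$;
- **(S3)** $s(t)\in\mathbb T$ for all large $t$.

In particular, $s(t)\to s^*$ when $d=0$. We say that $b$ *suffices* if some mechanism succeeds with it. Let $b^*\in[0,\infty]$ be the infimum of the budgets that suffice.

**Definition 5.** A *certificate at level $b$* is a $C^1$ function $W:\mathbb O\to\mathbb R$ such that $\mathbb W:=\{W\le0\}$ is compact, $W<0$ on $\mathbb K$, and the following hold for some $\theta>0$.

- **(C1)** $\nabla_yW^\top f<0$ on $\mathbb W\setminus\mathbb E$.
- **(C2)** For $s\in\mathbb W$ and $z\in Z_b(s)$, we have $\nabla_xW^\top(z-x)\le-\theta|\nabla_xW|$. The left side is negative if $s\in\mathbb E$.
- **(C3)** If a component of $\mathbb A_b$ meets $\mathbb W$ and does not contain $s^*$, then $W$ has no minimizer on that component.

Thus $W$ does not increase under the motions that the policy maker cannot prevent. Condition (C3) provides a way out of each wrong component of affordable equilibria.

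**Theorem 1.** *Let Assumption 1 hold.*

*(a) If there is a certificate at level $b$, then every budget $b'>b$ suffices. The mechanism can be chosen to have bounded rewards and to switch a bounded number of times among feedbacks of the forms (3) and (7).*

*(b) If a budget $b_0\ge0$ suffices, then there is a certificate at every level $b>b_0$. For this it is enough that the mechanism succeed against all rules that switch in time among finitely many rules from Example 1.*

*Consequently, $b^*$ is the infimum of the levels at which a certificate exists.*

We will use one consequence of (C1) and the compactness of $\mathbb W$. If $s=(y,x)\in\mathbb W$, then $W(\cdot,x)$ attains its minimum. At a minimizer $\nabla_yW=0$, so the minimizer lies in $\mathbb E$. Therefore
$$s\in\mathbb W\ \Longrightarrow\ s^e\in\mathbb W\ \text{ and }\ W(s^e)\le W(s),\ \text{ with equality only if } s=s^e. \tag{6}$$

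### A. From a Certificate to a Mechanism

Fix a certificate $W$ at level $b$, and fix $b'>b$. Call a compact set *won* if a mechanism of the kind described in (a) succeeds from it with budget $b'$. Let $\mathbb G$ be the union of the interiors of won sets.

Every compact subset of $\mathbb G$ is won, since the initial state can select one of finitely many mechanisms. Now suppose that one of our feedbacks drives a compact set to a won set in finite time, respecting (S1) and (S2), for all rules and all small disturbances. Then the first set is won too. We switch at the hitting time, and use that time shifts preserve admissibility.

The feedbacks below are continuous. Solutions therefore exist and can be continued as long as they remain in a compact subset of the feedback's domain.

**Lemma 2.** *If $s^*\in\mathbb A_b$, then $s^*\in\mathbb G$. A component of $\mathbb A_b$ that meets $\mathbb G$ is contained in $\mathbb G$.*

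*Proof.* Let $a=(y_a,x_a)\in\mathbb A_b$. Take a closed ball around $a$, of radius $\ell$, inside $\mathbb O\cap\{g<b\}$. Choose $\beta>0$ below the minimum of $\mathcal U(\cdot,x_a)$ on the sphere $|y-y_a|=\ell$. Put
$$Y=\{y:|y-y_a|\le\ell,\ \mathcal U(y,x_a)\le\beta\}.$$
For some $h\in(0,\ell/3)$, we have $\nabla_y\mathcal U(y,x_a)^\top(f(y,x)+d)<0$ whenever $y\in\partial Y$, $|x-x_a|\le3h$ and $|d|\le h$. Let $\mathbb B=Y\times\{x:|x-x_a|\le h\}$.

Take any $a'=(y',x')\in\mathbb B\cap\mathbb E$ and start in $\mathbb B$ with the feedback
$$r=\langle c(s)+\mu(x'-x)\rangle,\qquad \mu=(b'-b)/2. \tag{7}$$
Then $\frac{d}{dt}|x-x'|^2\le-2\rho(x,p)/\mu$. Hence $|x-x_a|\le3h$ and $y\in Y$ for all time, and $x^\top r\le g+2\mu\le b'$. Since $x\notin\mathscr M(p)$ for $x\ne x'$, compactness gives $x(t)\to x'$.

Fix any $\beta'>0$. Once $|x-x'|$ and $|d|$ are small enough, $\mathcal U(\cdot,x')$ decreases at a uniform rate on the part of $Y$ where it is at least $\beta'$. So (7) succeeds from $\mathbb B$ for the target $a'$.

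Taking $a=a'=s^*$ proves the first claim. If $a$ is a limit of points of $\mathbb G\cap\mathbb A_b$, we can take $a'\in\mathbb G$, and then $\mathbb B$ is won. Thus $\mathbb G\cap\mathbb A_b$ is both open and closed in $\mathbb A_b$. ∎

Define the compact set
$$\Sigma:=\{s\in\mathbb E\cap\mathbb W:x\in\mathscr M(-\nabla_xW(s))\}.$$
By (C2), $\Sigma\subset\mathbb A_b$.

**Lemma 3.** *If $\alpha<0$ and $\Sigma\cap\{W\le\alpha\}\subset\mathbb G$, then $\{W<\alpha\}\subset\mathbb G$.*

*Proof.* Write $\mathbb W_\alpha=\{W\le\alpha\}$, and let $\mathbb B\subset\mathbb G$ be a compact neighborhood of $\Sigma\cap\mathbb W_\alpha$. We first make $W$ independent of $y$ near $\mathbb E$, so that small disturbances cannot increase it.

On $\{W<0\}$, the function $W^e(x):=W(y^*(x),x)$ is $C^1$, with gradient $\nabla_xW(s^e)$. This follows from the continuity of $y^*$, because (6) gives, for $x'$ near $x$,
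$$W(y^*(x'),x')-W(y^*(x'),x)\le W^e(x')-W^e(x)\le W(y^*(x),x')-W(y^*(x),x).$$
Let $\Delta=W-W^e\ge0$. For $h>0$, define the $C^1$ function
$$\phi(u)=\begin{cases}2h,&u\le h,\\ 2h+(u-h)^2/(4h),&h\le u\le3h,\\ u,&u\ge3h.\end{cases}$$
Set $\widetilde W=W^e+\phi(\Delta)$. Then $W\le\widetilde W\le W+2h$ and $\nabla_y\widetilde W=\phi'(\Delta)\nabla_yW$. Also,
$$\xi:=\nabla_x\widetilde W=(1-\phi'(\Delta))\nabla_xW(s^e)+\phi'(\Delta)\nabla_xW(s).$$

By (6), $|s-s^e|$ tends to zero uniformly on $\mathbb W_\alpha\cap\{\Delta\le3h\}$ as $h\to0$. The pairs $(s,z)$ with $s\in\mathbb W_\alpha$ and $z\in Z_b(s)$ form a compact set, and (C2) is strict over $\mathbb E$. So, for small $h$, the quantity $\xi^\top(z-x)$ is uniformly negative on the pairs with $\Delta\le3h$. Elsewhere $\xi=\nabla_xW$. Hence Lemma 1 applies throughout $\mathbb W_\alpha$, with a smaller $\theta$.

We also take $h$ so small that $s\in\operatorname{int}\mathbb B$ whenever $s\in\mathbb W_\alpha$, $\Delta(s)\le h$ and $s^e\in\Sigma$.

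On $\{\widetilde W<\alpha\}$, apply (3) with this $\xi$ and with $\kappa=e^{-t}(\alpha-\widetilde W)$. By (C1), there are $\beta,\epsilon>0$ such that $\nabla_yW^\top(f+d)\le-\beta$ on $\mathbb W_\alpha\cap\{\Delta\ge h\}$ whenever $|d|\le\epsilon$. By (4),
$$\frac{d}{dt}\widetilde W\le-\beta\phi'(\Delta)-\nu\rho(x,p)+Ce^{-t}(\alpha-\widetilde W). \tag{8}$$
Here $C$ bounds $|c^\top V|$. It depends on the rule, and it is finite because the rewards are bounded.

Start in $\{W\le\alpha-3h\}$. By (8), $\alpha-\widetilde W$ never falls below $e^{-C}$ times its initial value. So the solution stays in a compact subset of the feedback's domain, and it stays in $\mathbb W_\alpha$ whatever the rule.

Integrating (8) shows that $\beta\phi'(\Delta)+\nu\rho$ is integrable. It therefore tends to zero along some times $t_k\to\infty$ at which $s(t_k)$ converges, say to $\bar s$. Then $\Delta(\bar s)\le h$, so $\xi(\bar s)=\nabla_xW(\bar s^e)$. There are two cases.

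- If $\nu(\bar s)=0$, then $\xi(\bar s)=0$ by Lemma 1.
- If $\nu(\bar s)>0$, then $p(t_k)$ converges to a vector $\bar p$ that differs from $-\xi(\bar s)/\nu(\bar s)$ by a multiple of $\mathbf 1$, and $\rho(\bar x,\bar p)=0$.

In both cases $\bar s^e\in\Sigma$. Hence the solution reaches $\mathbb B$ in finite time, and $\{W\le\alpha-3h\}$ is won for every small $h$. ∎

*Proof of Theorem 1(a).* Suppose that $\mathbb K\not\subset\mathbb G$. Then the minimum $\alpha_0$ of $W$ on the compact set $\mathbb W\setminus\mathbb G$ is negative.

Let $a\in\Sigma$ satisfy $W(a)\le\alpha_0$. By (C3), the component of $a$ contains either $s^*$ or a point with $W<\alpha_0$. In either case Lemma 2 gives $a\in\mathbb G$. Since $\Sigma\setminus\mathbb G$ is compact, Lemma 3 applies for some $\alpha\in(\alpha_0,0)$. This contradicts the definition of $\alpha_0$. ∎

### B. From a Mechanism to a Certificate

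We construct the certificate from a function that satisfies convex constraints.

**Definition 6.** A *$b$-potential* is a $C^1$ function $H\ge0$, with compact support in $\mathbb O$ and positive on $\mathbb K$, that satisfies the following for some $\theta>0$:
$$\nabla_yH^\top f\ge0\quad\text{on }\mathbb O, \tag{9a}$$
and, for all $s\in\mathbb O$ and $z\in Z_b(s)$,
$$\nabla_xH^\top(z-x)\ge\theta|\nabla_xH|,\qquad \nabla_yH^\top f+\nabla_xH^\top(z-x)\ge\theta H. \tag{9b}$$

**Lemma 4.** *Let $H$ be a $b$-potential with $H\ge1/2$ on $\mathbb K$. There is a function $W$ with $1/4\le W+H\le3/8$ that meets all the requirements of a certificate at level $b$, except possibly (C3).*

*Proof.* Consider the set of states at which $\nabla_xH^\top(z-x)>0$ for all $z\in Z_b(s)$. It is open. By (9b), it contains the compact set
$$\Gamma=\{H\ge1/4,\ \nabla_yH^\top f=0\},$$
and $\Gamma\supset\mathbb E\cap\{H\ge1/4\}$. Choose a smooth $\zeta\ge0$, compactly supported in that open set and equal to $1$ on an open neighborhood of $\Gamma$. Put
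$$W=1/4-H+\kappa\zeta\,\mathcal U$$
with $\kappa>0$ small. The stated bounds hold, $W<0$ on $\mathbb K$, and $\{W\le0\}$ is a compact subset of $\{H\ge1/4\}$.

On that neighborhood of $\Gamma$, condition (C1) follows from (9a) and Assumption 1. On the rest of $\{H\ge1/4\}$, the quantity $\nabla_yH^\top f$ has a positive lower bound, so (C1) holds for small $\kappa$.

On the support of $\zeta$, the quantity $\nabla_xH^\top(z-x)$ has a positive lower bound over $z\in Z_b(s)$. This gives (C2) there for small $\kappa$. Off the support, (C2) follows from (9b). ∎

*Proof of Theorem 1(b).* Let a mechanism succeed with budget $b_0$ and compact set $\mathbb D$. Set $\sigma=(b-b_0)/5$ and $b_i=b_0+i\sigma$, and use this $\sigma$ in Example 1.

**Step 1: The target is affordable.** Suppose that $g(s^*)>b_1$. Then some $e_i$ belongs to $Z_{b_1}(s)$ throughout a compact neighborhood of $s^*$, and $1-x_i$ has a positive lower bound there. By (2), under $\tau^{1,e_i,\eta}$ with $\eta$ small, $\dot x_i$ also has a positive lower bound there. This contradicts (S3). Hence $g(s^*)\le b_1$.

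**Step 2: Constants and free paths.** Let $\mathbb D_i$ be the open $i\ell$-neighborhood of $\mathbb D$, with $\ell>0$ so small that $\overline{\mathbb D}_3\subset\mathbb O$. The compact set
$$P=\{s\in\mathbb E\cap\overline{\mathbb D}_1:g(s)\le b_4\}$$
meets finitely many components of $\mathbb A_b$. Let $A_1,\dots,A_N$ be those of them that do not contain $s^*$. Each $P_j:=P\cap A_j$ is compact.

Choose a compact neighborhood $\mathbb T\subset\{g<b_2\}$ of $s^*$ that is disjoint from all the $P_j$. Let $\epsilon$ be given by Definition 4.

Call a curve on a compact interval *free* if it lies in $\mathbb D_2$ and is a $(b',\epsilon')$-path for some $b'>b_3$ and $\epsilon'<\epsilon/2$. Single points also count as free paths. Free paths can be concatenated. They also persist under a small change of the initial state: translate $y(\cdot)$ and keep $(\lambda,z)$.

Choose $\delta\in(0,\ell/10)$ with two properties.

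- **(D1)** If $s,s'\in\overline{\mathbb D}_3$ and $|s-s'|\le10\delta$, then $|f(s)-f(s')|+10\delta<\epsilon/2$ and $Z_{b_3}(s')\subset Z_{b_2}(s)$.
- **(D2)** If $\operatorname{dist}(s,P_j)\le5\delta$, then $s\notin\mathbb T$ and $s^e\in A_j$. Moreover, the segment from $s$ to $s^e$, traversed in unit time, is free.

Both hold for small $\delta$, by uniform continuity and because $f=0$ on $P_j$.

A *loop* is a free path of activity at least $1$ whose endpoints are at most $\delta$ apart. Let $\mathbb L$ be the open set of states that are either farther than $5\delta$ from $\mathbb D$, or closer than $\delta$ to the start of a loop. Let $Q_j$ be the open $\delta$-neighborhood of $P_j$.

**Step 3: The population can follow any free path.** Let $\hat s$ be free on $[0,T]$, with data $(\lambda,z)$, and let $2n\eta T\le\delta$. Use the rule $\tau^{\lambda(t),z(t),\eta}$. Let $d(t,s)$ be the projection of $\dot{\hat y}-f(s)+\hat y-y$ onto the ball of radius $\epsilon$.

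While $|s-\hat s|\le10\delta$, property (D1) shows that the projection is inactive, and that $z\in Z_{b_2}(s)$ when $\lambda>0$. By (2), for all rewards within the budget,
$$|y-\hat y|(t)=e^{-t}|y-\hat y|(0),\qquad |x-\hat x|(t)\le e^{-\int_0^t\lambda}\,|x-\hat x|(0)+\delta. \tag{10}$$
If the initial error is at most $5\delta$, these estimates therefore hold on all of $[0,T]$. In addition, $s\notin\mathbb T$ whenever $\lambda>0$, because $g(s)\ge b_2$ at those times.

It follows that the mechanism can be made to fail once the state is within $4\delta$ of $\mathbb L$. Such a state is either outside $\mathbb D$ or within $5\delta$ of the start of a loop. In the second case, follow the loop. By (10), the final distance to its start is at most $5\delta/e+2\delta<5\delta$. So the loop can be repeated forever, which violates (S3).

**Step 4: Ordering the components.** For $J\subset\{1,\dots,N\}$, call $s$ *$J$-clear* if no free path that starts closer than $\delta$ to $s$ meets $\mathbb L\cup\bigcup_{j\in J}Q_j$.

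Begin with $J=\{1,\dots,N\}$. As long as some $A_j$ with $j\in J$ contains a $J$-clear point, remove one such $j$. Relabel so that the indices are removed in the order $1,\dots,k$. Then:

- for $j\le k$, the component $A_j$ contains a $\{j,\dots,N\}$-clear point $a_j$;
- for the final set $J=\{k+1,\dots,N\}$, no point of $\bigcup_{j\in J}A_j$ is $J$-clear.

We claim that every point of $\mathbb K$ is $J$-clear. Let $\mathbb F$ be the closed $5\delta$-neighborhood of $\bigcup_{j\in J}P_j$. If some $s(0)\in\mathbb K$ is not $J$-clear, then Step 3 brings the state into $\mathbb F$ or within $4\delta$ of $\mathbb L$.

To each $v\in\mathbb F$ assign two free paths. The first is the segment from $v$ to $v^e$. The second starts within $\delta$ of $v^e$ and ends in $\mathbb L\cup\bigcup_{j\in J}Q_j$. It exists because $v^e$ is not $J$-clear.

Start within $\delta$ of $v$ and follow the two paths in turn. By (10), the error is at most $2\delta$ after the first, $3\delta$ at the start of the second, and $4\delta$ at its end. So, after at least one time unit, the state is again in $\mathbb F$ or within $4\delta$ of $\mathbb L$.

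Finitely many $\delta$-balls cover $\mathbb F$. Thus only finitely many paths and loops are needed, and one $\eta$ serves them all. Build the rule, the disturbance and the closed-loop solution stage by stage. Each stage exists by the extension property in Definition 4, and by causality later stages do not affect earlier ones.

The result is a fixed switching rule, a fixed disturbance and a solution. This solution either leaves $\mathbb D$ or lies outside $\mathbb T$ at arbitrarily large times. The contradiction proves the claim.

**Step 5: A potential.** Let $\mathbb I$ be the set of states from which no free path meets $\mathbb L\cup\bigcup_{j\in J}Q_j$. Free paths cannot leave $\mathbb I$. It lies within $5\delta$ of $\mathbb D$, and it contains the open $\delta$-neighborhood of $\mathbb K$.

For $s\in\mathbb I$, let $\iota(s)$ be the largest $j$ such that a free path from $s$ meets $Q_j$, with $\iota(s)=0$ if there is none. Then $\iota\le k$. Let $\Lambda(s)$ be the supremum of the activities of free paths from $s$.

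Cover $\overline{\mathbb D}_3$ by $M$ sets of diameter at most $\delta$. We have $\Lambda\le M$ on $\mathbb I$. Otherwise, two of the states at which the accumulated activity equals $0,1,\dots,M$ would lie in the same set. The path would then contain a loop, and so meet $\mathbb L$.

Define
$$w=k+1-\iota-\frac{\Lambda}{2M}\ \text{ on }\mathbb I,\qquad w=0\ \text{ elsewhere}.$$
By the persistence of free paths, $\mathbb I$ is closed and $\iota,\Lambda$ are lower semicontinuous on it. So $w$ is Borel, with $1/2\le w\le k+1$ on $\mathbb I$. It does not decrease along a free path. If the path starts in $\mathbb I$, then $w$ increases by at least the activity divided by $2M$.

Let $\varphi$ be a smooth probability density supported in $\{|u|\le1\}\times\{v\in\mathbb X:\min_iv_i\ge1/(2n)\}$. For small $h<\delta/2$, set
$$T_{u,v}(y,x)=(y+hu,\,(1-h)x+hv),\qquad H(s)=\int w(T_{u,v}s)\,\varphi(u,v)\,du\,dv.$$
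Up to an affine change of variables, $H$ is a convolution with a smooth kernel. So it is smooth on the affine hull of $\mathbb R^m\times\mathbb X$. On $\mathbb R^m\times\mathbb X$ we have $|T_{u,v}s-s|<\delta$. Hence $H\ge1/2$ on $\mathbb K$, and the support of $H$ in $\mathbb R^m\times\mathbb X$ lies in $\mathbb D_1$.

Take $s\in\overline{\mathbb D}_1$, $z\in Z_{b_4}(s)$ and $\lambda>0$. Take any $z'$ with $\mathbf 1^\top z'=1$ and $|z'-z|\le h/(2n)$. Consider the curve
$$t\mapsto\big(y+tf(s),\ z'+e^{-\lambda t}(x-z')\big).$$
Its image under $T_{u,v}$ moves at rate $\lambda$ toward $(1-h)z'+hv$, which belongs to $\mathbb X$. By uniform continuity, one small $h$ makes all these images free for a short time that does not depend on $(u,v)$.

The images that start in $\mathbb I$ carry probability at least $H(s)/(k+1)$. Averaging the increase of $w$ and differentiating at $t=0$ gives
$$\nabla_yH^\top f+\lambda\nabla_xH^\top(z'-x)\ge\frac{\min\{1,\lambda\}}{2M(k+1)}\,H(s).$$
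Taking $\lambda=1$ and $z'=z$ gives the second inequality of (9b). Dividing by $\lambda$, letting $\lambda\to\infty$ and minimizing over $z'$ gives the first. The same argument with $\lambda=0$ needs no $z$ and gives (9a). So $H$ is a $b_4$-potential.

**Step 6: The certificate.** Apply Lemma 4 at level $b_4$. The resulting $W$ also satisfies (C2) at level $b$, since $Z_b\subset Z_{b_4}$. It remains to prove (C3).

Suppose that $a\in\mathbb W$ minimizes $W$ on a component $A$ of $\mathbb A_b$ that does not contain $s^*$. If $g(a)\ge b_4$, then moving $x$ slightly toward a point of $Z_{b_4}(a)$ lowers $W$. By (6), the corresponding equilibrium also has a lower value, and it lies in $A$. So $g(a)<b_4$. Since $H(a)>0$, we conclude that $a\in P_j$ and $A=A_j$ for some $j$.

All the points $T_{u,v}a$ lie in $Q_j$. As $H(a)>0$, this forces $j\le k$ and $H(a)\le k+1-j$. On the other hand, all the points $T_{u,v}a_j$ lie in $\mathbb I$ and have $\iota\le j-1$. Hence $H(a_j)\ge k+3/2-j$. It follows that $W(a_j)<W(a)$, a contradiction. ∎

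## V. Bounds

If $\mathbb A_b$ is connected and contains the target, then (C3) holds vacuously. Upper bounds on $b^*$ then come from potentials, and lower bounds come from paths. The next theorem shows that both are tight.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\mathbb A_b$ is connected or empty for every $b>0$. Consider the following statements about a level $b>0$.*

- *(i) The budget $b$ suffices.*
- *(ii) The budget $b$ suffices for an informed policy maker. That is, there is a compact $\mathbb D\subset\mathbb O$, and for each $\mathbb T$ there is $\epsilon>0$, with the following property. For every admissible rule, disturbance with $|d|\le\epsilon$, and initial state in $\mathbb K$, some reward signal has a solution satisfying (S1)–(S3).*
- *(iii) $g(s^*)<b$, and a $b$-potential exists.*
- *(iv) $g(s^*)<b$, and for some $\epsilon>0$ all $(b,\epsilon)$-paths from $\mathbb K$ stay in one compact subset of $\mathbb O$ and satisfy $\int\lambda\,dt<\infty$.*

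*If one statement holds at a level $b_0$, then all four hold at every level $b>b_0$. In particular, each has threshold $b^*$.*

The $b$-potentials form a convex cone, so (iii) is a convex feasibility problem for the function $H$. Statement (iv) involves no mechanism, learning rule or unknown function.

*Proof.* Each implication below may raise the level by an arbitrarily small amount. Clearly (i) implies (ii). After scaling $H$, statement (iii) implies (i) by Lemma 4 and Theorem 1(a).

Assume (ii) at level $b_0$ and repeat the proof of Theorem 1(b). Step 1 uses one fixed rule, so it still applies. Connectedness then gives $N=0$. The rule and disturbance in Step 4 now follow one path, and possibly repeat one loop, on a schedule fixed in advance. They defeat every reward signal, so Step 4 still applies. Step 5 gives (iii).

Step 5 also shows that a $(b,\epsilon/4)$-path from $\mathbb K$ stays in $\mathbb I$ and has activity at most $M$. Since $\lambda$ is bounded on each path, (iv) follows.

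Finally, assume (iv) at level $b_0$. Carry out Step 2 with its compact set and its $\epsilon$, and with $N=0$. Suppose that a point of $\mathbb K$ is not $\emptyset$-clear. Then Step 3, run with $\dot x=\lambda(z-x)$, produces a $(b_0,\epsilon)$-path that leaves $\mathbb D$ or has $\int\lambda=\infty$. This contradicts (iv). So Step 5 applies and gives (iii). ∎

*Remark.* Connectedness cannot be dropped. Take $n=2$, $\dot y=x_1-y$, $c_2-c_1=x_1-1/2$ and $\mathbb O=\mathbb R\times\mathbb X$. Start at $x_1=0$, with the target at $x_1=1$. Then (iv) holds for every $b>0$, because $x_1$ is monotone along paths. But a budget below $1/16$ forces $p_1<p_2$ at $x_1=1/4$, so the population cannot pass that point.

With constant costs, the lower bound needs no switching.

**Proposition 1.** *Under the hypotheses of Theorem 2, let $c$ be constant. Then the theorem remains true if (i) and (ii) admit only time-invariant rules $\tau(x,p)$ with PC and NS. The condition $\int\lambda<\infty$ in (iv) holds automatically.*

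*Proof.* Along a $(b,\epsilon)$-path we have $\frac{d}{dt}c^\top x\le-b\lambda$, which proves the last claim. It remains to derive (iv) at level $b$ from the restricted form of (ii) at a level $b_0<b$. Step 1 still gives $g(s^*)<b$.

Take $\mathbb D$ and an $\epsilon$ from (ii). Suppose that a $(b,\epsilon)$-path $\hat s$ from $\mathbb K$ has $\hat s(T)\notin\mathbb D$, and use $d=\dot{\hat y}-f(\hat s)$. By continuous dependence, a contradiction follows once we find time-invariant rules that keep $x$ arbitrarily close to $\hat x$ on $[0,T]$, for all rewards within the budget.

Replace each pause that precedes a move by a very slow move toward the next $z$. This changes $\hat x$ arbitrarily little. We may thus assume that $\hat x$ consists of moves $(\lambda_i,z^i)$, $i=1,\dots,K$, with $\lambda_i>0$ and $z^i\in Z_{b_3}$, possibly followed by a pause. During move $i$, the cost $c^\top\hat x$ falls from $u_{i-1}$ to $u_i$.

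For $0<h<\sigma$, choose Lipschitz functions $\chi_i$ with values in $[0,1]$, equal to $1$ on $[u_i,u_{i-1}]$ and to $0$ outside $[u_i-h,u_{i-1}+h]$. The rule
$$\tau_{lj}(x,p)=\sum_i\lambda_i\chi_i(c^\top x)\,z^i_j\,\psi\big(p^\top(z^i-x)\big)+\eta\,\psi(p_j-x^\top p)$$
is PC and NS. We have $z^i\in Z_{b_1}$ wherever $\chi_i>0$. As in (2), it follows that
$$|V-F_h(x)|\le2n\eta,\qquad F_h(x):=\sum_i\lambda_i\chi_i(c^\top x)(z^i-x).$$

Moreover, $c^\top F_h\le-b_1\sum_i\lambda_i\chi_i\le-b_1|F_h|/2$. So the solution of $\dot x=F_h(x)$ crosses each intermediate layer $|c^\top x-u_i|\le h$ in time $O(h)$. It moves by $O(h)$ after reaching the level $u_K$. Between layers it obeys the same equation as $\hat x$. It therefore converges uniformly to $\hat x$ as $h\to0$. Choose $h$ small, and then $\eta$ small. ∎

## VI. Examples

### A. Two Strategies with Environmental Feedback

Let $n=2$, and let $x\in[0,1]$ now denote the share of the first strategy. The environment obeys $\dot y=x-y$, as for the decaying resource in [20]. Take $\mathbb O=\mathbb R\times[0,1]$, $\mathbb K=[0,1]^2$ and $\mathcal U=(y-x)^2$. Write
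$$D(y,x)=c_2-c_1,\qquad g_+=(1-x)D,\qquad g_-=-xD.$$
A $(b,\epsilon)$-path can raise $x$ only where $g_+\ge b$, and lower it only where $g_-\ge b$.

**Corollary 1.** *Suppose that $D$ is nonincreasing in $y$ and that $D(x,x)$ is nonincreasing in $x$. Then $b^*=\max\{g(s^*),\beta\}$, where*
$$\beta=\max_{0\le u\le v\le1}\ \min_{u\le x\le v}\ \min\{g_+(u,x),\,g_-(v,x)\}.$$

*Proof.* Along $\mathbb E$, the positive part of $g_+$ is nonincreasing and that of $g_-$ is nondecreasing. So $\mathbb A_b$ is connected or empty. Paths from $\mathbb K$ keep $y\in[-\epsilon,1+\epsilon]$. By Theorem 2, it remains to decide when $\int\lambda$ can be infinite.

Let $0<b<\beta$ and take a maximizing pair, which must satisfy $0<u<v<1$. Start at $(u,u)$, raise $x$ quickly to $v$, and wait until $y$ is near $v$. Then lower $x$ quickly to $u$, and wait until $y$ is near $u$. Repeating this gives a $(b,0)$-path with $\int\lambda=\infty$.

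Conversely, let a $(b,\epsilon)$-path have $\int\lambda=\infty$. Since $|z-x|$ is bounded below during moves, $x$ has infinite variation. Put $u=\liminf x$ and $v=\limsup x$. Eventually $y\in[u-2\epsilon,v+2\epsilon]$. Both upward and downward moves occur arbitrarily late and arbitrarily near each point of $[u,v]$. Hence
$$g_+(u-2\epsilon,x)\ge b\quad\text{and}\quad g_-(v+2\epsilon,x)\ge b\qquad\text{for all }x\in[u,v].$$
If such a path exists for every $\epsilon>0$, then $b\le\beta$. ∎

For instance, let $D=a(x-\tfrac12)-k(y-\tfrac12)$ with $0\le2a\le k$, and let $s^*=(\tfrac12,\tfrac12)$. The target costs nothing to maintain, and yet
$$b^*=(k+a)/16.$$
The pair $(u,v)=(\tfrac14,\tfrac34)$ attains this value, by concavity in $x$. For the upper bound, put $\ell=v-u$. When both factors on the left are positive, the inequality of arithmetic and geometric means gives
$$g_+(u,v)\,g_-(v,u)\le\Big(\frac{1-\ell}{2}\Big)^2\Big(\frac{(k+a)\ell}{2}\Big)^2\le\Big(\frac{k+a}{16}\Big)^2.$$
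For $a=0$, a design that reimburses the costs spends $k/2$ at the state $(0,0)$. This is eight times $b^*$.

### B. Budget Against Infection Peak

Example 3 of [1] is an SIRS model. With $S=1-I-R$, it reads
$$\dot I=(B(x)S+0.005\,I-0.1052)\,I,\qquad \dot R=0.1\,I-0.0112\,R+0.005\,RI,$$
where
$$B(x)=x^\top\begin{bmatrix}0.13&0.18&0.2\\0.16&0.22&0.23\\0.17&0.28&0.5\end{bmatrix}x,\qquad c=(0.2,\ 0.1,\ 0)^\top .$$
The initial state is $(I,R)=(0.019,0.172)$ with $x=e_1$. The target is $x^*=(1,10,1)/12$, which has $g(s^*)=0.1$ and infection level $I^*\approx0.051$.

As shown in [1], Assumption 1 holds on the triangle $I,R,S>0$ with
$$\mathcal U=I-I^e+I^e\ln\frac{I^e}{I}+\frac{B\,(R-R^e)^2}{2(0.1+0.005R^e)},$$
where $(I^e,R^e)=y^*(x)$. A *cap* $\pi>I^*$ means that the safe set is the part of the triangle where $I<\pi$. For $b>0.1$, define
$$\Pi(b)=\max\Big\{I^*,\ \lim_{\epsilon\downarrow0}\ \sup I(t)\Big\}.$$
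The supremum is over all times and all $(b,\epsilon)$-paths in the triangle from the initial state. It is the value of an optimal control problem with four states.

**Corollary 2.** *Let $b>0.1$. Every cap above $\Pi(b)$ can be guaranteed with every budget above $b$. No cap below $\Pi(b)$ can be guaranteed with a budget below $b$, even for an informed policy maker facing only time-invariant PC and NS rules. In particular, the budget $0.1$ cannot guarantee the cap $0.13$, while every budget above $0.2$ guarantees every cap above $I^*$.*

*Proof.* In the directions $e_2-e_1$ and $e_3-e_1$, the quadratic form $B$ has the positive definite matrix $\left[\begin{smallmatrix}0.01&0.03\\0.03&0.26\end{smallmatrix}\right]$. So $B$ is convex on $\mathbb X$. Since $I^e$ increases with $B$, the affordable safe equilibria project onto a convex set and are connected.

Next we show that, for small $\epsilon$, paths stay in a compact part of the triangle. We have $|\nabla_x\mathcal U|\le C(1+\mathcal U)$ for some $C$, and the variation of $x$ is at most $0.4/b$. So the motion of $x$ adds at most $0.4C/b$ to $\ln(1+\mathcal U)$. The motion of $(I,R)$ lowers $\mathcal U$ on any fixed band $1\le\mathcal U\le\bar U$ once $\epsilon$ is small. Hence $\mathcal U$ is uniformly bounded, and $I$ is bounded away from zero. For such $I$, the field points strictly inward on the sides $R=0$ and $S=0$. The first two claims now follow from Theorem 2 and Proposition 1.

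For $b>0.2$ there are no $b$-improvements, so $x\equiv e_1$. The initial state is within $10^{-3}$ of the equilibrium for $e_1$, and its sublevel set of $\mathcal U$ lies in $\{I<0.03\}$. Thus $\Pi(b)=I^*$.

For $b$ slightly above $0.1$, move quickly toward $e_3$ until $c^\top x=b$, and then pause. As $\lambda\to\infty$ and $b\downarrow0.1$, this path approaches the solution with $x=(\tfrac12,0,\tfrac12)$ and $B=0.25$, started at $(I,S)=(0.019,0.809)$.

Let $S_c=0.1052/0.25=0.4208$. Along that solution, $\dot I\ge B(S-S_c)I$ and $\dot S\ge-BSI$. So $I+S-S_c\ln S$ is nondecreasing while $S\ge S_c$. The equilibrium has $S<S_c$, so $S$ reaches $S_c$. At the first such time,
$$I\ge0.828-S_c\big(1+\ln(0.809/S_c)\big)>0.132.$$
Hence $\Pi(b)>0.13$ for $b$ close enough to $0.1$. ∎

The design in [1] keeps infections below $10\%$, with its expenditure tending to $0.1$ in the limit. Corollary 2 shows that no mechanism can guarantee this cap for all PC and NS rules if $0.1$ is a hard limit.

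## VII. Conclusion

For an ES with a strict Lyapunov function, we characterized the least instantaneous budget that permits safe and robust steering under unknown, time-varying learning rules. Any successful mechanism can be replaced, at an arbitrarily small extra cost, by one built from a rule-independent certificate. When the affordable safe equilibria are connected, the search for a certificate reduces to a convex problem, and knowledge of the rule does not lower the worst-case budget.

The converse uses small disturbances of the ES. Outside Proposition 1, it also uses populations that switch among rules. The least budget for time-invariant $\delta$-passive rules alone may be smaller, and we have not determined it. Designs that observe only part of the state are also not covered.

## References

[1] J. Certório, N. C. Martins, R. J. La, and M. Arcak, "Incentive designs for learning agents to stabilize coupled exogenous systems," arXiv:2403.18164, 2024.

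[2] N. C. Martins, J. Certório, and R. J. La, "Epidemic population games and evolutionary dynamics," *Automatica*, vol. 153, 2023.

[3] S. Park, J. Certório, N. C. Martins, and R. J. La, "Epidemic population games and perturbed best response dynamics," arXiv:2401.15475, 2024.

[4] W. H. Sandholm, "Potential games with continuous player sets," *J. Econ. Theory*, vol. 97, 2001.

[5] W. H. Sandholm, "Evolutionary implementation and congestion pricing," *Rev. Econ. Stud.*, vol. 69, 2002.

[6] N. C. Martins, J. Certório, and M. S. Hankins, "Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning," arXiv:2408.00647, 2024.

[7] T. Jeng and N. C. Martins, "Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov," arXiv:2610.04086, 2026.

[8] D. Monderer and M. Tennenholtz, "k-implementation," *J. Artif. Intell. Res.*, vol. 21, 2004.

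[9] B. H. Zhang et al., "Steering no-regret learners to a desired equilibrium," arXiv:2306.05221, 2023.

[10] K. Paarporn, C. Eksin, J. S. Weitz, and Y. Wardi, "Optimal control policies for evolutionary dynamics with environmental feedback," arXiv:1803.06737, 2018.

[11] H. Liu and G. Dayanikli, "Epidemic control using Stackelberg mean field game with budget constraint," arXiv:2609.19641, 2026.

[12] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[13] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, 2000.

[14] P. Bernard and S. Suhr, "Lyapounov functions of closed cone fields: from Conley theory to time functions," arXiv:1512.08410.

[15] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

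[16] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, 1999.

[17] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[18] W. H. Sandholm, "Excess payoff dynamics and other well-behaved evolutionary dynamics," *J. Econ. Theory*, vol. 124, 2005.

[19] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[20] A. R. Tilman, J. B. Plotkin, and E. Akçay, "Evolutionary games with environmental feedbacks," *Nat. Commun.*, vol. 11, 2020.
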